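# Oracle Properties of the Doubly Penalized Gaussian Likelihood Estimator via Linear Optimality Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Gaussian likelihood is widely used to estimate a sparse regression matrix together with a sparse inverse covariance matrix. Lee and Liu showed that, with adaptive $L_1$ penalties, this nonconvex criterion has a local minimizer with the oracle properties. Their proof combines a localization argument with limit theorems for four auxiliary estimators. In this paper, we give a short and elementary proof. The optimality conditions for the two matrices have the same linear form, and one inner product inequality for this form leads to the rate, the zeros and the limiting distribution. The argument covers every local minimizer. We also correct two misprints in the published statement and show by examples that both corrections are needed.

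**Keywords:** Adaptive LASSO; Inverse covariance matrix; KKT conditions; Multiple response; Oracle properties

## 1. Introduction

A sparse regression method is expected to find the zero parameters and to estimate the others accurately. It has the oracle properties if, in large samples, it finds the zeros and performs as well as it would if they were known. Fan and Li [3] proved these properties for a local optimizer of a nonconcave penalized likelihood, and Zou [14] proved them for the adaptive LASSO. Yuan and Lin [12] obtained related results for inverse covariance matrices.

With several responses, the regression matrix $\mathbf B$ and the inverse error covariance matrix $\mathbf C$ can be estimated together. Rothman et al. [9] proposed an $L_1$ penalty on each. Lee and Liu [5] used adaptive weights and called the result the doubly penalized maximum likelihood (DML) estimator. Their main result, Theorem 3 together with Lemma 3, gives a $\sqrt n$-consistent local minimizer with the oracle properties. They first treat each matrix with the other one known, using an expansion of the log-determinant and a convergence theorem for minimizers of random convex functions. They then replace the known matrix by an estimator. Finally, they locate a joint local minimizer by the method of [3].

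Several related estimators have been studied. Yin and Li [11] gave oracle properties for a very similar criterion, and noted that its alternating algorithm is only guaranteed to reach a stationary point. Sofer et al. [10] considered a two-stage procedure in large dimensions. Recently, Zhao and Feng [13] illustrated that criteria of this kind can have several local minima, and worked with a convex reparameterization. However, their penalty acts on $\mathbf{BC}$, so the estimator is different.

In this paper, we prove the theorem of [5] directly from the Karush–Kuhn–Tucker (KKT) conditions. These conditions can be written exactly as linear systems in the estimation errors, with $\hat{\mathbf C}$ and $\hat{\mathbf C}^{-1}$ as coefficients. It suffices that the coefficients be bounded in probability, and this follows from two trace computations. No Taylor expansion, localization or convergence theorem for minimizers is needed.

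The individual devices have precedents. Comparing a bounded score with a diverging weight to obtain exact zeros is the argument of [3, 14], also used in [5]. Amann and Schneider [1] combined it with a quadratic-versus-linear bound on the error for a single response. Loh and Wainwright [6] paired the first-order condition with the error to control all stationary points, under restricted strong convexity and a side constraint. For the graphical LASSO, eigenvalue bounds on the solution appear in Banerjee et al. [2], and linearized KKT conditions appear in Ravikumar et al. [7] and Janková and van de Geer [4]. Our contribution is the reduction of the joint problem to one linear lemma, with a trace bound that makes the reduction valid at every local minimizer.

Section 2 defines the estimator and derives its optimality conditions. Section 3 states the results, and Section 4 contains some discussion. All proofs are given in the Appendix.

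## 2. Methodology

Let $\mathbf X$ be a nonrandom $n\times p$ design matrix, and let the $n\times m$ response matrix be

$$\mathbf Y=\mathbf X\mathbf B^*+\mathbf e .$$

The rows $\varepsilon_1,\dots,\varepsilon_n$ of $\mathbf e$ are independent $\mathbf N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and $\mathbf C^*=\Sigma^{-1}$. The dimensions $p$ and $m$ are fixed.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\phi(\cdot)$ for the smallest eigenvalue. For a set $\mathcal J$ of positions in a matrix $U$, the corresponding subvector of $\mathrm{vec}(U)$ is $U_{\mathcal J}$. Put

$$A_n=\frac{\mathbf X^T\mathbf X}{n},\qquad Z_n=\frac{\mathbf X^T\mathbf e}{\sqrt n},\qquad W_n=\sqrt n\Big(\frac{\mathbf e^T\mathbf e}{n}-\Sigma\Big),\qquad R(\mathbf B)=\frac{(\mathbf Y-\mathbf{XB})^T(\mathbf Y-\mathbf{XB})}{n}.$$

When $A_n$ is invertible, the least squares estimator is $\mathbf B_S=\mathbf B^*+A_n^{-1}Z_n/\sqrt n$. Its residuals are orthogonal to the columns of $\mathbf X$, so

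$$R(\mathbf B)=S+M(\mathbf B),\qquad\text{where } S=R(\mathbf B_S),\quad M(\mathbf B)=(\mathbf B-\mathbf B_S)^TA_n(\mathbf B-\mathbf B_S)\succeq0. \tag{1}$$

### 2.1. Doubly Penalized Maximum Likelihood Estimator

For $\mathbf B=(\beta_{jk})$ and symmetric positive definite $\mathbf C=(c_{st})$, the criterion of [5] is

$$Q(\mathbf B,\mathbf C)=-n\log\det\mathbf C+n\,\mathrm{tr}\{\mathbf CR(\mathbf B)\}+\lambda_{1,n}\sum_{j,k}w_{jk}|\beta_{jk}|+\lambda_{2,n}\sum_{s\ne t}v_{st}|c_{st}|. \tag{2}$$

Here $\lambda_{1,n},\lambda_{2,n}>0$. The weights $w_{jk}=|\tilde\beta_{jk}|^{-\gamma}$, with $\gamma>0$, and $v_{st}=|\tilde c_{st}|^{-1}$ come from initial estimators. An infinite weight constrains its entry to be zero, with $\infty\cdot0=0$. Minimizers are understood to have finite objective value.

We call an estimator $(\hat{\mathbf B},\hat{\mathbf C})$ a *DML solution* if, with probability tending to one, $\hat{\mathbf B}$ minimizes $Q(\cdot,\hat{\mathbf C})$ and $\hat{\mathbf C}$ minimizes $Q(\hat{\mathbf B},\cdot)$. Since $Q$ is convex in each argument, every local minimizer of $Q$ is a DML solution.

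### 2.2. Optimality Conditions

Let $U_1=\sqrt n(\hat{\mathbf B}-\mathbf B^*)$ and $U_2=\sqrt n(\hat{\mathbf C}-\mathbf C^*)$. At $(\hat{\mathbf B},\hat{\mathbf C})$, the smooth part of (2) has gradient $2\sqrt n\,G_1$ in $\mathbf B$ and $\sqrt n\,G_2$ in $\mathbf C$, where

$$G_1=n^{-1/2}\mathbf X^T(\mathbf X\hat{\mathbf B}-\mathbf Y)\hat{\mathbf C}=A_nU_1\hat{\mathbf C}-Z_n\hat{\mathbf C}, \tag{3}$$

$$G_2=\sqrt n\{R(\hat{\mathbf B})-\hat{\mathbf C}^{-1}\}=\hat{\mathbf C}^{-1}U_2\Sigma+W_n+\sqrt n\{M(\hat{\mathbf B})-M(\mathbf B^*)\}. \tag{4}$$

Both identities are exact. The second uses (1), $R(\mathbf B^*)=\Sigma+W_n/\sqrt n$ and $\Sigma-\hat{\mathbf C}^{-1}=\hat{\mathbf C}^{-1}(\hat{\mathbf C}-\mathbf C^*)\Sigma$.

If $\hat\theta$ minimizes $f(\theta)+a|\theta|$ on an open interval and $g=f'(\hat\theta)$, then the one-sided derivatives give

$$|g|\le a,\qquad\text{and}\qquad g=-a\,\mathrm{sign}(\hat\theta)\ \text{ if }\hat\theta\ne0. \tag{5}$$

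We apply this to each free parameter of a DML solution, moving $c_{st}$ and $c_{ts}$ together. It follows that (5) holds entry by entry for $(\hat{\mathbf B},G_1)$ and for $(\hat{\mathbf C},G_2)$, with the respective thresholds

$$a_{jk}=\frac{\lambda_{1,n}w_{jk}}{2\sqrt n};\qquad\qquad b_{st}=\frac{\lambda_{2,n}(v_{st}+v_{ts})}{2\sqrt n}\ \ (s\ne t),\quad b_{ss}=0. \tag{6}$$

## 3. Asymptotic Properties

Let $\mathcal A$ and $\mathcal C$ be the sets of positions of the nonzero entries of $\mathbf B^*$ and $\mathbf C^*$. We use the following conditions.

- **(A1)** $A_n$ converges to a positive definite matrix $A$.
- **(A2)** $\tilde\beta_{jk}-\beta^*_{jk}=O_p(n^{-1/2})$ for all $j,k$.
- **(A3)** $\tilde c_{st}-c^*_{st}=O_p(n^{-1/2})$ for all $s,t$.

These are conditions (A1), (A3) and (A5) of [5]. The other two conditions there say only that $\mathcal A$ and $\mathcal C$ are nonempty.

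The vector $\mathrm{vec}(Z_n)$ has the distribution $\mathbf N(0,\Sigma\otimes A_n)$. By the central limit theorem, $W_n\to_dW$, where $W$ is a symmetric centered Gaussian matrix with $\mathrm{cov}(W_{ij},W_{kl})=\mathrm{cov}(\varepsilon_{1i}\varepsilon_{1j},\varepsilon_{1k}\varepsilon_{1l})$. Hence (A1) and (1) give

$$Z_n=O_p(1),\qquad W_n=O_p(1),\qquad M(\mathbf B^*)=O_p(1/n),\qquad S\to_p\Sigma. \tag{7}$$

In particular, $A_n$ and $S$ are positive definite with probability tending to one. We restrict attention to events of this kind without further comment.

### 3.1. Oracle properties of a linear system

The first lemma treats the common form of (3) and (4).

**Lemma 1** (Linear optimality conditions). *Let $\Theta^*$ be a fixed matrix with nonzero positions $\mathcal J$, let $\hat\Theta$ be an estimator, and put $U=\sqrt n(\hat\Theta-\Theta^*)$. Let*

$$G=LUK+F,$$

*where $L$ and $K$ are symmetric positive definite and $L,L^{-1},K,K^{-1},F$ are $O_p(1)$. These matrices may depend on $\hat\Theta$. Suppose that $(\hat\theta_i,g_i,a_i)$ satisfies (5) at every position $i$, where $a_i\to_p0$ for $i\in\mathcal J$ and $a_i\to_p\infty$ for $i\notin\mathcal J$. Then:*

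1. *(Rate) $U=O_p(1)$;*
2. *(Selection consistency) $P(\hat\theta_i=0\text{ for all }i\notin\mathcal J)\to1$;*
3. *(Oracle equation) $G_{\mathcal J}=o_p(1)$.*

### 3.2. Oracle properties of the DML solution

To apply Lemma 1, we need bounds on the coefficients in (3) and (4). The next lemma supplies them without assuming that the solution is near the truth.

**Lemma 2** (Existence and boundedness). *Assume (A1), (A2) and $\lambda_{1,n}n^{-1/2}\to0$. Then $Q$ has a global minimizer with probability tending to one. Moreover, every DML solution satisfies $\hat{\mathbf C}=O_p(1)$ and $\hat{\mathbf C}^{-1}=O_p(1)$.*

Let $D$ be the principal submatrix of $\mathbf C^*\otimes A$ corresponding to $\mathcal A$. Let $\mathcal S$ be the space of symmetric matrices that vanish outside $\mathcal C$, and let $\hat{\mathbf C}_0\in\mathcal S$ agree with $\hat{\mathbf C}$ on $\mathcal C$.

**Theorem 1** (Oracle properties of the DML solution). *Assume (A1)–(A3) and*

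$$\lambda_{1,n}n^{-1/2}\to0,\qquad\lambda_{1,n}n^{(\gamma-1)/2}\to\infty, \tag{8}$$

$$\lambda_{2,n}n^{-1/2}\to0,\qquad\lambda_{2,n}\to\infty. \tag{9}$$

*Then $Q$ has a global minimizer with probability tending to one. Every DML solution, and so every local minimizer, is $\sqrt n$-consistent for $(\mathbf B^*,\mathbf C^*)$ and satisfies:*

1. *$P(\hat\beta_{jk}=0)\to1$ whenever $\beta^*_{jk}=0$;*
2. *$\sqrt n(\hat{\mathbf B}-\mathbf B^*)_{\mathcal A}\to_d\mathbf N(0,D^{-1})$;*
3. *$P(\hat c_{st}=0)\to1$ whenever $c^*_{st}=0$;*
4. *$\sqrt n(\hat{\mathbf C}_0-\mathbf C^*)\to_d\operatorname{argmin}_{U\in\mathcal S}V(U)$, where $V(U)=\tfrac12\mathrm{tr}(U\Sigma U\Sigma)+\mathrm{tr}(UW)$.*

Theorem 1 is Theorem 3 of [5], including the existence and the rate of the estimator, extended to all local minimizers. It also corrects two misprints, each of which makes the printed statement false.

First, $V$ is printed in [5] without the factor $\frac12$. Take $m=1$ and $\Sigma=\sigma^2$, so that $\hat{\mathbf C}=1/R(\hat{\mathbf B})$. For any $\sqrt n$-consistent $\hat{\mathbf B}$, (1) and (7) give $\sqrt n\{R(\hat{\mathbf B})-\sigma^2\}\to_dW$. Therefore $U_2\to_d-W/\sigma^4$. This agrees with part 4, whereas the printed function is minimized at $-W/(2\sigma^4)$.

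Second, Theorem 3 of [5] prints the second exponent in (8) as $-(\gamma-1)/2$. Its proof invokes Theorem 1 of that paper, which assumes (8). For $\gamma\ge1$, the printed conditions imply (8), so they are covered here. For $\gamma<1$, they allow $\lambda_{1,n}=1$, and selection can then fail. To see this, take $m=1$, $A_n=I_2$, $\mathbf B^*=(1,0)^T$ and least squares weights, and let $z\sim\mathbf N(0,\sigma^2)$ be the second entry of $Z_n$. By (3) and (5), $\hat\beta_{21}=0$ requires $2\hat{\mathbf C}|z|^{1+\gamma}\le n^{(\gamma-1)/2}$. For consistent $\hat{\mathbf C}$, the probability of this event tends to zero.

### 3.3. Oracle properties of the plug-in solutions

Lee and Liu [5] also study two plug-in methods. The PWL estimator minimizes the terms of (2) involving $\mathbf B$, for a given symmetric $\hat{\mathbf C}$. The PWGL estimator minimizes the terms involving $\mathbf C$, for a given $\hat{\mathbf B}$. We do not need them for Theorem 1, but the same proof covers them.

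**Corollary 1** (Oracle properties of the PWL and PWGL solutions). *Assume (A1).*

1. *Under (A2), (8) and $\hat{\mathbf C}\to_p\mathbf C^*$, the PWL estimator satisfies parts 1 and 2 of Theorem 1.*
2. *Under (A3), (9) and $\hat{\mathbf B}-\mathbf B^*=o_p(n^{-1/4})$, the PWGL estimator satisfies parts 3 and 4.*

Theorem 2 of [5] is stated for any consistent $\hat{\mathbf B}$, although its proof assumes $\sqrt n$-consistency. Some rate is necessary. If $m=p=1$, $A_n=1$ and $\hat{\mathbf B}=\mathbf B_S+n^{-1/4}$, then $1/\hat{\mathbf C}=S+n^{-1/2}$, which shifts the limit in part 4.

## 4. Discussion

We have derived the oracle properties of the DML estimator from one linear lemma and a trace bound. Lemma 1 takes the place of the four auxiliary limit results in [5], and Lemma 2 takes the place of the localization argument. The only limit theorems used are the central limit theorem and the Slutsky and continuous mapping theorems. The conclusion also applies to any fixed point of the alternating algorithm of [5], whatever its starting value, because a fixed point is a DML solution.

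Like the original theorem, our result is pointwise in the parameters and keeps the dimensions fixed. Lemma 2 relies on $S$ being positive definite, which requires $n\ge p+m$. High dimensional problems would need a different bound on $\hat{\mathbf C}$.

## Appendix A. Proof of Lemma 1

For $i\notin\mathcal J$ we have $u_i=\sqrt n\,\hat\theta_i$, so (5) gives $u_ig_i\le0$. For $i\in\mathcal J$ it gives $u_ig_i\le a_i|u_i|$. Hence

$$\phi(L)\phi(K)\|U\|^2\le\|L^{1/2}UK^{1/2}\|^2=\langle U,G-F\rangle\le(\|a_{\mathcal J}\|+\|F\|)\,\|U\|.$$

Thus $U=O_p(1)$, and therefore $G=O_p(1)$. For $i\notin\mathcal J$, (5) now gives $P(\hat\theta_i\ne0)\le P(|g_i|=a_i)\to0$. For $i\in\mathcal J$, it gives $|g_i|\le a_i\to_p0$. ∎

## Appendix B. Proof of Lemma 2

### Appendix B.1. Existence

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $\mathbf C$. Dropping the penalties and using (1), we get

$$\frac1nQ(\mathbf B,\mathbf C)\ge\sum_{s=1}^m\{\phi(S)\mu_s-\log\mu_s\}+\phi(\mathbf C)\phi(A_n)\|\mathbf B-\mathbf B_S\|^2 .$$

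Each summand is bounded below and tends to infinity as $\mu_s\to0$ or $\mu_s\to\infty$. On the set $\{Q\le Q(0,I)\}$, the eigenvalues therefore stay in a compact subset of $(0,\infty)$, and then $\mathbf B$ is bounded. Since $Q$ is lower semicontinuous, it attains its minimum.

The minimizer can be chosen measurably. Indeed, $Q$, extended by $+\infty$ outside its domain, is jointly lower semicontinuous in the data, weights and parameters. It is thus a normal integrand, and the argmin of a normal integrand has a measurable selection wherever it is nonempty [8, Theorem 14.37].

### Appendix B.2. Boundedness

Write $\hat M=M(\hat{\mathbf B})$. By (5) and (6), the matrix $G_2=\sqrt n(S+\hat M-\hat{\mathbf C}^{-1})$ has zero diagonal and satisfies $\langle\hat{\mathbf C},G_2\rangle\le0$. These two facts give

$$\mathrm{tr}(\hat{\mathbf C}^{-1})=\mathrm{tr}(S)+\mathrm{tr}(\hat M),\qquad\phi(S)\,\mathrm{tr}(\hat{\mathbf C})\le\mathrm{tr}\{\hat{\mathbf C}(S+\hat M)\}\le m. \tag{B.1}$$

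The second relation and (7) show that $\hat{\mathbf C}=O_p(1)$. Next, $Q(\hat{\mathbf B},\hat{\mathbf C})\le Q(\mathbf B^*,\hat{\mathbf C})$ implies

$$\mathrm{tr}(\hat{\mathbf C}\hat M)\le\delta_n:=\mathrm{tr}\{\hat{\mathbf C}M(\mathbf B^*)\}+\frac{\lambda_{1,n}}n\sum_{(j,k)\in\mathcal A}w_{jk}|\beta^*_{jk}|.$$

Here $\delta_n=o_p(1)$, by (7) and because $w_{jk}=O_p(1)$ on $\mathcal A$. Since $I\preceq\mathrm{tr}(\hat{\mathbf C}^{-1})\,\hat{\mathbf C}$ and $\hat M\succeq0$, we have $\mathrm{tr}(\hat M)\le\delta_n\mathrm{tr}(\hat{\mathbf C}^{-1})$. The first relation in (B.1) then yields

$$(1-\delta_n)\,\mathrm{tr}(\hat{\mathbf C}^{-1})\le\mathrm{tr}(S),$$

so $\hat{\mathbf C}^{-1}=O_p(1)$. ∎

## Appendix C. Proof of Theorem 1

Existence is part of Lemma 2. Let $(\hat{\mathbf B},\hat{\mathbf C})$ be any DML solution. By the same lemma, $\hat{\mathbf C}$ and $\hat{\mathbf C}^{-1}$ are $O_p(1)$.

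### Appendix C.1. Rate and selection consistency

On $\mathcal A$ and $\mathcal C$ the weights are $O_p(1)$, so the thresholds (6) tend to zero in probability. Outside these sets, (A2), (A3), (8) and (9) give

$$a_{jk}=\frac{\lambda_{1,n}n^{(\gamma-1)/2}}{2|\sqrt n\,\tilde\beta_{jk}|^\gamma}\to_p\infty,\qquad b_{st}\ge\frac{\lambda_{2,n}}{2|\sqrt n\,\tilde c_{st}|}\to_p\infty .$$

Apply Lemma 1 to (3), with $(L,K,F)=(A_n,\hat{\mathbf C},-Z_n\hat{\mathbf C})$. This proves $U_1=O_p(1)$ and part 1.

It follows that $M(\hat{\mathbf B})=O_p(1/n)$. So Lemma 1 also applies to (4), with $(L,K,F)=(\hat{\mathbf C}^{-1},\Sigma,W_n+o_p(1))$. This proves $U_2=O_p(1)$ and part 3.

### Appendix C.2. Asymptotic distribution

We now know that $\hat{\mathbf C}\to_p\mathbf C^*$ and that $U_1,U_2,Z_n$ are $O_p(1)$. The two oracle equations from Lemma 1 therefore become

$$(AU_1\mathbf C^*)_{\mathcal A}=(Z_n\mathbf C^*)_{\mathcal A}+o_p(1),\qquad(\Sigma U_2\Sigma+W_n)_{\mathcal C}=o_p(1). \tag{C.1}$$

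With probability tending to one, $U_1$ vanishes outside $\mathcal A$. Since $\mathrm{vec}(AU_1\mathbf C^*)=(\mathbf C^*\otimes A)\mathrm{vec}(U_1)$, the left side of the first equation is then $D(U_1)_{\mathcal A}$. Also $\mathrm{vec}(Z_n\mathbf C^*)\sim\mathbf N(0,\mathbf C^*\otimes A_n)$, so the right side converges in distribution to $\mathbf N(0,D)$. Multiplying by $D^{-1}$ proves part 2.

For the second equation, let $\Pi$ set the entries outside $\mathcal C$ to zero, and define the linear map $H:\mathcal S\to\mathcal S$ by $HU=\Pi(\Sigma U\Sigma)$. For $U,U'\in\mathcal S$ we have $\langle U',HU\rangle=\mathrm{tr}(U'\Sigma U\Sigma)$, so $H$ is self-adjoint and positive definite. By part 3, $\hat{\mathbf C}_0=\hat{\mathbf C}$ with probability tending to one. Hence (C.1) gives

$$\sqrt n(\hat{\mathbf C}_0-\mathbf C^*)=-H^{-1}\Pi W_n+o_p(1)\to_d-H^{-1}\Pi W .$$

The limit is the unique minimizer over $\mathcal S$ of $V(U)=\frac12\langle U,HU\rangle+\langle U,\Pi W\rangle$. This proves part 4. ∎

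## Appendix D. Proof of Corollary 1

For the PWL estimator, (5) holds for $(\hat{\mathbf B},G_1)$, and $\hat{\mathbf C}\to_p\mathbf C^*$ by assumption. In particular, $\hat{\mathbf C}$ and $\hat{\mathbf C}^{-1}$ are $O_p(1)$. The steps of Appendix C that concern $U_1$ use nothing else about $\hat{\mathbf C}$.

For the PWGL estimator, (5) holds for $(\hat{\mathbf C},G_2)$, and the assumed rate gives $M(\hat{\mathbf B})=o_p(n^{-1/2})$. Thus (B.1) bounds both $\hat{\mathbf C}$ and $\hat{\mathbf C}^{-1}$, and (4) again has $F=W_n+o_p(1)$. The steps of Appendix C that concern $U_2$ then apply unchanged. ∎
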